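# The Efficiency Limit of Repeated Perturbation Subsampling for Least Squares with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Repeated perturbation subsampling refits many small subsamples with random weights and pools the results using their inverse estimated covariance matrices. In fixed dimension, it does not improve on the full-data estimator to first order. We determine how far this can change for least squares with centered Gaussian covariates and independent errors of finite variance. The dimension $d$ diverges, the subsample size is proportional to $d$, and each subsample is refitted at least $(1+c)d$ times with nearly constant, nearly normal weights. The sample size is at least $d^{2+c}$, and all sizes are polynomial in $d$. We find the exact limiting loss of the unmodified algorithm, and show that it can beat full-data least squares by an arbitrarily large factor. No procedure built from weighted least squares fits can pass the information bound of the symmetrized error law. Given enough subsamples, a data-driven combination of finitely many subsample sizes comes arbitrarily close to this bound, for every error law of finite variance.

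*Key words and phrases:* Adaptive estimation, distributed computing, Fisher information, perturbation, random matrix, subsampling.

## 1. Introduction

A large data set is often analyzed by fitting a model to many subsets and pooling the estimates. The usual aim is to lose as little as possible against the full-data estimator. Averaging loses nothing to first order when the subsets are large and partition the data (Zhang, Duchi and Wainwright (2013)). For $M$ random subsamples of size $r$ from $n$ observations, it inflates the variance by $1+n/(rM)$ (Zou et al. (2021)). When the dimension is a fraction $\kappa$ of the subset size, averaging least squares estimates over many disjoint subsets inflates it by $1/(1-\kappa)$ (Rosenblatt and Nadler (2016); Dobriban and Sheng (2021)). Yao and Jin (2024) refit each subsample with random weights and use the inverse covariance of the refits as a matrix weight. They obtain an inflation factor greater than one in fixed dimension (their Remark 7), and ask how the weights, the subsample size, and the number of refits should be chosen.

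Pooled estimators are known to beat the full-data estimator for heterogeneous subsets (Gu and Chen (2022)), in cube-root problems (Banerjee, Durot and Sen (2019)), and for some robust losses when $n$ is proportional to the dimension (Bellec and Koriyama (2024)). None of these covers least squares with independent and identically distributed (i.i.d.) errors. There, the Gauss–Markov theorem excludes any gain from pooling weights that ignore the responses. Gu and Chen (2022) also find no gain from inverse sandwich weights in this case, in fixed dimension. The randomness of estimated weights is usually treated as a source of bias (Altonji and Segal (1996)). The closest exception is Minsker and Ndaoud (2021), who weight univariate block means by inverse powers of their standard deviations. Their estimator is robust and has the asymptotic variance of the sample mean.

This paper studies the algorithm of Yao and Jin for Gaussian covariates, with the subsample size proportional to a diverging dimension and with their Gamma, Poisson, or negative binomial weights. In this regime, the error in the estimated covariance matrices changes the influence function to a redescending one. We obtain the exact inflation factor and show that it can be arbitrarily close to zero. We then give a lower bound for all procedures based on least squares fits, and show that combining several subsample sizes approaches it. With direct access to the data, attaining an information bound under an unknown error law is classical (Bickel (1982)), as is doing so through a growing family of scores (Newey (1988)). The new points are that the pooling rule produces such scores from least squares output alone, and that varying the subsample size produces enough of them.

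Section 2 describes the procedures, and Section 3 states the theorems. Section 4 gives examples, and Section 5 discusses the restrictions. All proofs are in the Supplementary Material that follows.

## 2. Repeated Perturbation Subsampling for Least Squares

### 2.1. Model and loss

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with
$$y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n.$$
Write $\Sigma=E(x_ix_i^T)$ and $\sigma^2=E\varepsilon_i^2$. We measure an estimator $b$ by
$$\mathcal R(b)=\frac{n}{d\sigma^2}(b-\beta_0)^T\Sigma(b-\beta_0).\tag{2.1}$$
Under the assumptions below, this loss tends to one in probability for full-data least squares. Its limit for another estimator is therefore an inflation factor.

### 2.2. Pooling by inverse covariance

The following is Algorithm 3 of Yao and Jin (2024) for the squared loss.

**Algorithm 1: Repeated perturbation subsampling.** Put $q=r/n$, and carry out Steps 1–3 independently for $l=1,\dots,M$.

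1. **Subset:** Draw i.i.d. $U_{il}\sim\mathrm{Bernoulli}(q)$.
2. **Refitting:** For $k=1,\dots,m$, draw i.i.d. copies $V_{ilk}$ of a nonnegative variable $V$ with mean $1/q$. Compute
$$\tilde\beta_{lk}=\operatorname{argmin}_\beta\sum_iU_{il}V_{ilk}(y_i-x_i^T\beta)^2.$$
3. **Summary:** Let $\tilde\beta_l$ and $S_l$ be the sample mean and sample covariance of the $m$ fits.
4. **Combination:** Return $\tilde\beta=(\sum_lS_l^{-1})^{-1}\sum_lS_l^{-1}\tilde\beta_l$.

**Remark 1.** Yao and Jin multiply $S_l$ by a deterministic constant, which cancels in Step 4. If a fit is not unique or some $S_l$ is singular, the output may be defined arbitrarily. This event has vanishing probability below.

### 2.3. Combining several subsample sizes

Fix a sequence $\kappa_1,\kappa_2,\dots$ that is dense in an interval $(0,\bar\kappa)\subseteq(0,1)$. Let
$$\mathcal C_K=\Big\{c\in\mathbb R^K:\ \sum_jc_j=1,\ \sum_j|c_j|\le K\Big\}.$$

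**Algorithm 2: Combination over $K$ subsample sizes.**

1. **Splitting:** Divide the data into two halves.
2. **Estimation:** For $j=1,\dots,K$, run Algorithm 1 on each half with $r=d/\kappa_j$. Call the outputs $b_j$ and $b_j'$. Let $\hat Q$ be the matrix $\sum_lS_l^{-1}$ from the first run.
3. **Selection:** Choose $\hat c\in\mathcal C_K$ to minimize $\sum_{j,k}c_jc_k(b_j-b_j')^T\hat Q(b_k-b_k')$.
4. **Combination:** Return $\tilde\beta^{[K]}=\sum_j\hat c_j(b_j+b_j')/2$.

Both algorithms see the data only through least squares fits whose weights are drawn in advance. Neither uses $\Sigma$ or the error law.

## 3. Theoretical Results

Limits are taken as $n\to\infty$, and $1/\infty=0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

**Assumption 1.** *The covariates are $N_d(0,\Sigma)$, with $\Sigma$ positive definite. The errors are independent of the covariates and have a fixed law $F$ with mean zero and variance $\sigma^2\in(0,\infty)$.*

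**Assumption 2.** *We have $d/r\to\kappa\in(0,1)$, $m/d\to\gamma\in(1,\infty]$, and $rM/n\to\lambda\in(0,\infty]$. For some $c_0>0$, $n\ge d^{2+c_0}$ and $\max(n,m,M)\le d^{1/c_0}$.*

**Assumption 3.** *We have $qV=1+\sqrt v\,\xi$, where $E\xi=0$, $E\xi^2=1$, and $0<v=O(q)$. The variable $\xi$ can be coupled with a standard normal $\xi^\circ$ so that $E|\xi-\xi^\circ|^p=O(q^{p/2})$ for every $p\ge1$.*

Assumption 3 holds for the $\mathrm{Gamma}(1/q,1)$, $\mathrm{Poisson}(1/q)$, and negative binomial$(1/q,1/2)$ weights of Yao and Jin. Each is a sum of $N=\lceil1/q\rceil$ i.i.d. variables with uniformly bounded standardized moments of each order. For such sums, the quantile coupling with a normal variable has standardized $L^p$ error $O(N^{-1/2})$ (Bobkov (2018)).

To describe the limit, let $\varepsilon\sim F$ and $Z\sim N(0,1)$ be independent. Put
$$\varsigma=\sigma\sqrt{\kappa(1-\kappa)},\qquad e=(1-\kappa)\varepsilon-\varsigma Z .$$
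The variable $e$ has the limiting law of a subsample residual. Let $t>0$ be the unique solution of
$$E\frac{e^2}{t+e^2}=\kappa,\tag{3.1}$$
and write $T=(t+e^2)^{-1}$. Define
$$\rho=\frac{E(\varepsilon eT)}{\kappa},\quad \eta=E\{(\varepsilon-\rho e)^2T\},\quad a=\frac{\kappa\sigma^2}{\kappa\sigma^2-t\eta},\quad \omega=\frac{ET}{E(e^2T^2)},$$
$$\Psi=\frac{at}{1-\kappa}(\varepsilon-\rho e)T,\qquad \varphi_\kappa(\varepsilon)=E(\Psi\mid\varepsilon).$$

**Lemma 1.** *We have $t\eta<\kappa\sigma^2$ and $E\varphi_\kappa'(\varepsilon)=1$. With $\iota=E\{(t-e^2)T^2\}$,*
$$\varphi_\kappa(\varepsilon)=\frac{at\sigma^2}{1-\kappa}E\{f(e)\mid\varepsilon\},\qquad f(e)=\frac{\iota e}{t+e^2}+\frac{2\kappa e}{(t+e^2)^2}.\tag{3.2}$$
*In particular, $\varphi_\kappa$ is odd, smooth, and bounded, and it vanishes at infinity.*

Finally, put $A_1=E(\varepsilon\Psi)/\sigma^2$, $A_2=\kappa E\Psi^2/\sigma^2$, and
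$$A=\frac{E\varphi_\kappa^2(\varepsilon)}{\sigma^2},\qquad B=\omega A_2-(\omega-1)A_1^2+\frac{A_1}{\gamma-1}.\tag{3.3}$$

The first theorem gives the inflation factor of the unmodified algorithm.

**Theorem 1.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies*
$$\mathcal R(\tilde\beta)\xrightarrow{P}h=A+B/\lambda.\tag{3.4}$$
*If $\lambda=\infty$, then also*
$$\Big\|\Sigma^{1/2}(\tilde\beta-\beta_0)-\frac1n\sum_{i=1}^n\Sigma^{-1/2}x_i\varphi_\kappa(\varepsilon_i)\Big\|=o_P\big(\sqrt{d/n}\big).\tag{3.5}$$

**Remark 2.** Up to scale, $S_l$ estimates a sandwich matrix with middle factor $\sum_ie_i^2x_ix_i^T$, where the $e_i$ are the subsample residuals. Inverting this factor divides the contribution of observation $i$ by $1+\tau_ie_i^2$, for a leverage-like quantity $\tau_i$. In fixed dimension $\tau_i\to0$, so Theorem 1 does not conflict with the theory of Yao and Jin. Here $\tau_i$ is close to $1/t$. Equation (3.1) is the likelihood equation for the scale of a Student distribution with $1/\kappa-1$ degrees of freedom, and $e/(t+e^2)$ is proportional to its location score.

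**Remark 3.** If the Bernoulli subsamples are replaced by a partition into $n/r$ equal blocks, the same proof gives $\mathcal R(\tilde\beta)\to B$ in probability. Section 4 shows that $B$ can be arbitrarily small, whereas plain averaging gives $1/(1-\kappa)$.

Let $\bar F$ be the law of $\varepsilon$ multiplied by an independent random sign. Let $\bar I=\int(p')^2/p$ if $\bar F$ has an absolutely continuous density $p$, and $\bar I=\infty$ otherwise. The next bound covers every choice of weights, subsample sizes, and pooling rule, including weights chosen from earlier fits.

**Theorem 2.** *Suppose Assumption 1 holds. Let $b_n$ be a possibly randomized estimator that depends on the data only through the functions $\beta\mapsto(y_i-x_i^T\beta)^2$, $i=1,\dots,n$. It may use $F$ and $\Sigma$. If $\sup_{\beta_0}\Pr\{\mathcal R(b_n)>h'\}\to0$, then*
$$h'\ge1/(\sigma^2\bar I).$$

The last theorem shows that this bound is sharp for every $F$.

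**Theorem 3.** *Fix $K$. Suppose Assumption 1 holds, and that Assumptions 2 and 3 hold with $\lambda=\infty$ for each run in Algorithm 2. Then*
$$\mathcal R(\tilde\beta^{[K]})\xrightarrow{P}h_K=\min_{c\in\mathcal C_K}\sigma^{-2}E\Big\{\sum_{j\le K}c_j\varphi_{\kappa_j}(\varepsilon)\Big\}^2 .$$
*Moreover, $h_K\downarrow1/(\sigma^2\bar I)$ as $K\to\infty$.*

**Remark 4.** By equivariance, the convergence in Theorems 1 and 3 is uniform in $\beta_0$ and $\Sigma$. For symmetric $F$, the limit in Theorem 3 is the Cramér–Rao bound with $F$ known. If, in addition, $\bar I<\infty$ and the density is not log-concave, this is strictly below the best variance factor of a full-data convex M-estimator in the fixed-dimensional theory of Feng et al. (2024).

## 4. Examples

The first corollary shows that, for small $\kappa$ and $\lambda=\infty$, Algorithm 1 can lose only a little. It gains whenever the errors have finite positive excess kurtosis.

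**Corollary 1.** *For every $F$ in Assumption 1 and $\kappa<1/6$, we have $A\le(1-\kappa)^{-1}(1-6\kappa)^{-2}$. If $E\varepsilon^4<\infty$, then*
$$A=1-2\kappa\Big(\frac{E\varepsilon^4}{\sigma^4}-3\Big)+o(\kappa)\qquad\text{as }\kappa\to0 .$$

For Laplace errors, for example, $A=1-6\kappa+o(\kappa)$. The next corollary shows that the gain is unbounded at every fixed choice of tuning constants.

**Corollary 2.** *Let $F=(1-p)N(0,1)+pN(0,p^{-2})$, so that $\sigma^2=1-p+1/p$. Fix $\kappa$, $\gamma$, and $\lambda$ as in Assumption 2. As $p\to0$, we have $\sigma^2A\to1$ and $\sigma^2B=O(1)$. Hence $h=O(p)$.*

This holds even for small $\lambda$, when most observations are never read. Convexity of the Fisher information gives $\bar I\le1$ here. Thus, for $\lambda=\infty$, the ratio of $h$ to the bound in Theorem 2 tends to one with a single subsample size.

Algorithm 2 also gains under light tails. For uniform errors, $\bar I=\infty$, so $h_K\to0$.

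## 5. Discussion

Under Assumptions 1–3, the best inflation factor obtainable from perturbed least squares fits is $1/(\sigma^2\bar I)$. It is approached by combining runs of the algorithm of Yao and Jin at several subsample sizes. The subsample size selects the score $\varphi_\kappa$, while the numbers of refits and subsamples affect only the term $B/\lambda$.

These results concern statistical efficiency. Each fit uses only $O(d)$ observations, but all the fits together cost more than one full-data least squares fit. Theorem 3 takes $n\to\infty$ before $K\to\infty$ and gives no rate in $K$. The proofs do not cover an intercept, non-Gaussian covariates, other losses, or weights with nonvanishing coefficient of variation, such as geometric weights.

## Supplementary Material

### S1. Proofs of Lemma 1 and the corollaries

*Proof of Lemma 1.* Put $u=\varepsilon-e=(\kappa e+\varsigma Z)/(1-\kappa)$. Then $Eu^2=\kappa\sigma^2$, $E(ue)=0$, $Ee^2=(1-\kappa)\sigma^2$, and $tET=1-\kappa$. The number $\rho$ minimizes $E\{(\varepsilon-\rho e)^2T\}$, so $t\eta\le E(u^2tT)<\kappa\sigma^2$.

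Gaussian integration by parts gives, for bounded smooth $k$ with bounded derivative,
$$E\{uk(e)\mid\varepsilon\}=\kappa E\Big\{\frac{ek(e)}{1-\kappa}-\sigma^2k'(e)\,\Big|\,\varepsilon\Big\}.\tag{S.1}$$
Taking $k(e)=eT$ gives $\rho-1=\kappa/(1-\kappa)-\sigma^2\iota$. Taking $k(e)=T$ then gives $E\{(\varepsilon-\rho e)T\mid\varepsilon\}=\sigma^2E\{f(e)\mid\varepsilon\}$, which is (3.2).

Next, $E\{ef(e)\}=\kappa ET=\kappa(1-\kappa)/t$. By (S.1) with $k=f$,
$$\eta=E\{\varepsilon(\varepsilon-\rho e)T\}=\sigma^2E\{(e+u)f(e)\}=\kappa\sigma^2\{1/t-\sigma^2Ef'(e)\}.$$
Hence $E\varphi_\kappa'(\varepsilon)=at\sigma^2Ef'(e)=1$. ∎

By dominated convergence in (3.1),
$$t\to\infty,\qquad \kappa t\to\sigma^2,\qquad \iota t\to1\qquad\text{as }\kappa\to0.\tag{S.2}$$

*Proof of Corollary 1.* Put $y=e^2T$, so that $Ey=\kappa$. We have $t\iota=E\{(1-y)(1-2y)\}\ge1-3\kappa>0$. Thus $f$ is a positive multiple of
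$$f_0(e)=(1-\kappa')e(1-y)+\kappa'e(1-y)^2,\qquad\kappa'=\frac{2\kappa}{t\iota+2\kappa}\in(0,1).$$
By Lemma 1, $\varphi_\kappa(\varepsilon)=E(f_0\mid\varepsilon)/\{(1-\kappa)Ef_0'\}$. For $j=1,2$, the derivative of $e(1-y)^j$ is $(1-y)^j(1-2jy)\ge1-6y$. Since $|f_0(e)|\le|e|$, the first claim follows.

For the second, write $f_0(e)=e-\kappa k(e)$, where $k(e)=ey\{1+\kappa'(1-y)\}/\kappa$. By (S.2), $y/\kappa\le Ce^2$, $y/\kappa\to\varepsilon^2/\sigma^2$, and $\kappa'\to0$. Dominated convergence gives
$$E\{\varepsilon k(e)\}\to E\varepsilon^4/\sigma^2,\qquad Ek'(e)\to3,\qquad\kappa Ek^2(e)\le CE(e^4y)\to0.$$
Substituting these into the expression for $\varphi_\kappa$ proves the expansion. ∎

*Proof of Corollary 2.* Both $A$ and $B$ are scale invariant, so rescale to unit variance. The two components then have variances $\{1+o(1)\}p$ and $\{1+o(1)\}/p$. Since $\varepsilon\to0$ in probability, $t$ and $\omega$ have finite positive limits.

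From $(1-\kappa)\varepsilon=e+\varsigma Z$ we get $E(\varepsilon^2T\mid\varepsilon)\le C\min(\varepsilon^2,1)$. Hence $\eta\le E(\varepsilon^2T)=O(p)$ and $a\to1$. Both $A_1$ and $A_2$ are at most $C\eta$, so $B=O(p)$.

By (3.2), $\varphi_\kappa$ and its first two derivatives are bounded uniformly in $p$, and $\varphi_\kappa$ vanishes at infinity uniformly in $p$. Also $\varphi_\kappa(0)=0$, and $E\varphi_\kappa'(\varepsilon)=1$ forces $\varphi_\kappa'(0)\to1$. The narrow component therefore contributes $\{1+o(1)\}p$ to $A$, and the wide component contributes $o(p)$. ∎

### S2. Analysis of one subsample

By equivariance, take $\Sigma=I$ and $\beta_0=0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-p})$ for every $p$. Positive constants $c$ and $C$ may change between lines.

The size of a Bernoulli subsample lies in $\mathcal S=\{s:|s-r|\le r^{3/4}\}$ w.o.p. In this section, we condition on a size $s\in\mathcal S$. The arguments hold along every sequence of such sizes, so the conclusions are uniform over $\mathcal S$.

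Let $X$ be the $s\times d$ design matrix and $\boldsymbol\varepsilon$ the error vector. Put
$$H=X^TX,\quad O=XH^{-1/2},\quad P=OO^T,\quad \mathbf u=P\boldsymbol\varepsilon,\quad\mathbf e=\boldsymbol\varepsilon-\mathbf u,$$
$$J=O^T\operatorname{diag}(e_i^2)O,\qquad\hat\sigma^2=\|\boldsymbol\varepsilon\|^2/s .$$
The Wishart matrix $H$ is independent of $(O,\boldsymbol\varepsilon)$, and the column space $\operatorname{col}X$ is uniformly distributed. We ignore the exponentially unlikely event $\boldsymbol\varepsilon=0$.

**Lemma 2.** *(a) There are i.i.d. standard normal $Z_i$, independent of $\boldsymbol\varepsilon$, with $E\{e_1-(1-\kappa)\varepsilon_1+\varsigma Z_1\}^2\to0$. For every continuous $k$ of at most quadratic growth, $s^{-1}\sum_ik(\varepsilon_i,e_i)\to Ek(\varepsilon,e)$ in probability.*

*(b) For every $\delta>0$ there is $c>0$ such that, w.o.p., $\hat\sigma\ge\sigma/2$ and at most $\delta s$ of the $e_i^2$ are below $c\hat\sigma^2$.*

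*Proof.* Condition on $\boldsymbol\varepsilon$. Rotational invariance gives
$$\mathbf u=\vartheta\boldsymbol\varepsilon+\sqrt{\vartheta(1-\vartheta)}\,\|\boldsymbol\varepsilon\|\,w,$$
where $\vartheta\sim\mathrm{Beta}(d/2,(s-d)/2)$ and $w$ is an independent uniform unit vector in $\boldsymbol\varepsilon^\perp$. Realize $w$ as the normalized projection of a standard normal vector $\mathbf Z$. Then
$$\big\|\mathbf e-\{(1-\kappa)\boldsymbol\varepsilon-\hat\sigma\sqrt{\kappa(1-\kappa)}\,\mathbf Z\}\big\|\le\Delta\hat\sigma\sqrt s,\tag{S.3}$$
where $\Delta=|\vartheta-\kappa|+\|\sqrt{\vartheta(1-\vartheta)}\,w-\sqrt{\kappa(1-\kappa)/s}\,\mathbf Z\|$. The law of $\Delta$ does not depend on $\boldsymbol\varepsilon$. By chi-squared concentration, $E\Delta^2\to0$, and $\Delta$ is below any fixed positive number w.o.p.

Since $E(\hat\sigma-\sigma)^2\to0$, exchangeability gives the first claim. Together with the law of large numbers, it shows that the empirical law of $(\varepsilon_i,e_i)$ converges in probability to the law of $(\varepsilon,e)$ in quadratic Wasserstein distance. This proves (a).

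Hoeffding's inequality for truncated squares gives $\hat\sigma\ge\sigma/2$ w.o.p. Given $\boldsymbol\varepsilon$, the vector in braces in (S.3) has independent normal coordinates. For small $c_1$, each lies in $[-2c_1\hat\sigma,2c_1\hat\sigma]$ with probability at most $\delta/4$, so w.o.p. at most $\delta s/2$ do. At most $\Delta^2s/c_1^2$ coordinates of the difference in (S.3) exceed $c_1\hat\sigma$ in modulus, and this number is below $\delta s/2$ w.o.p. ∎

For an $N\times d$ standard Gaussian matrix, all singular values lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek (2001)). A union bound gives $\delta,c>0$ such that an $s\times d$ standard Gaussian matrix has the following property w.o.p.

(K) *Its norm is at most $3\sqrt s$, and every set of at least $(1-2\delta)s$ rows forms a matrix with smallest singular value at least $c\sqrt s$.*

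Each $P_{ii}$ is $\mathrm{Beta}(d/2,(s-d)/2)$. By Lemma 2(b) and (K), for a suitable $c$ the event
$$\mathcal E=\big\{\hat\sigma\ge\sigma/2,\ J\succeq c\hat\sigma^2I,\ \max_i|P_{ii}-d/s|\le s^{-1/4}\big\}$$
holds w.o.p. It depends only on $(P,\boldsymbol\varepsilon)$. On $\mathcal E$,
$$\|J^{-1}\|\le C,\qquad\|J^{-1/2}\|\,\|\boldsymbol\varepsilon\|\le C\sqrt s.\tag{S.4}$$
Put $\psi=OJ^{-1}O^T\boldsymbol\varepsilon$ and $\nu=(1-\kappa)/(\kappa t)$.

**Lemma 3.** *In probability,*
$$\frac{\operatorname{tr}J^{-1}}d\to\nu,\qquad\frac{\boldsymbol\varepsilon^T\psi}s\to\nu\kappa\sigma^2A_1,\qquad\frac{\|\psi\|^2}s\to\nu^2\kappa\sigma^2\{\omega A_2-(\omega-1)A_1^2\}.\tag{S.5}$$
*In $L^2$,*
$$E\big(1_{\mathcal E}\psi_1/P_{11}\,\big|\,\varepsilon_1,\|x_1\|\big)-\nu\varphi_\kappa(\varepsilon_1)\to0.\tag{S.6}$$

*Proof.* **Step 1: Decoupling.** Given $(\mathbf u,\mathbf e)$, the space $\operatorname{col}X$ is uniform among the $d$-dimensional spaces that contain $\mathbf u$ and are orthogonal to $\mathbf e$. We may therefore realize it as
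$$\operatorname{col}X=\operatorname{span}(\mathbf u)+(\operatorname{col}G\cap\mathbf e^\perp),\tag{S.7}$$
where $G$ is an $s\times d$ standard Gaussian matrix independent of $(\mathbf u,\mathbf e)$. We keep $H$ independent of $(O,\boldsymbol\varepsilon,G)$. The construction is exchangeable in the $s$ indices.

Fix $\theta\ge0$. Let $D=\operatorname{diag}(D_i)$, with $D_i=e_i^2+\theta$. Define $t_\theta>0$ and $T_\theta=(t_\theta+\theta+e^2)^{-1}$ by $t_\theta ET_\theta=1-\kappa$. Put $T_i=(t_\theta+D_i)^{-1}$ and $\mathbf T=\operatorname{diag}(T_i)$.

**Step 2: The matrix $N=G(G^TDG)^{-1}G^T$.** We use the standard leave-one-out method (see Silverstein and Bai (1995)). Let $g_i^T$ be the rows of $G$, and let $W=\sum_iD_ig_ig_i^T$. Let $W_i$ and $W_{ij}$ omit the indicated terms, and put $\tau_i=g_i^TW_i^{-1}g_i$. By Lemma 2(b) and (K), all these inverses have norm at most $C/s$ w.o.p. The Sherman–Morrison formula and $W_{ij}\preceq W_j$ give
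$$N_{ii}=\frac{\tau_i}{1+D_i\tau_i},\qquad|N_{ij}|\le\frac{|g_i^TW_{ij}^{-1}g_j|}{(1+D_i\tau_i)(1+D_j\tau_j)}\quad(i\ne j).\tag{S.8}$$

Given $W_i$ with $\|W_i^{-1}\|\le C/s$, the fourth moment of $\tau_i-\operatorname{tr}W_i^{-1}$ is $O(s^{-2})$. Also $0\le\operatorname{tr}W_i^{-1}-\operatorname{tr}W^{-1}\le\|W_i^{-1}\|$. Hence $\max_i|\tau_i-\operatorname{tr}W^{-1}|=o_P(1)$. Moreover,
$$d=\operatorname{tr}(ND)=\sum_i\frac{D_i\tau_i}{1+D_i\tau_i}.$$
The summands increase in $\tau_i$. Comparing with the constants $1/t_\theta\pm\delta'$ for small $\delta'>0$, and using Lemma 2(a), we obtain
$$\max_i|\tau_i-1/t_\theta|=o_P(1).\tag{S.9}$$

Let $\mathcal G$ be the event that all $\|W_{ij}^{-1}\|\le C/s$, all $\tau_i\ge1/(2t_\theta)$, and $\hat\sigma\le2\sigma$. Its probability tends to one. By (S.8), for $i\ne j$,
$$E(1_{\mathcal G}N_{ij}^4\mid\mathbf u,\mathbf e)\le Cs^{-2}T_i^4T_j^4.$$
Let $N^\circ$ be the off-diagonal part of $N$. Reversing the sign of $g_i$ preserves $\mathcal G$ and reverses the sign of row and column $i$ of $N^\circ$. Average over independent signs. For vectors $z,z'$ determined by $(\mathbf u,\mathbf e)$, this gives
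$$\begin{aligned}E\{1_{\mathcal G}(z^TN^\circ z')^2\mid\mathbf u,\mathbf e\}&\le Cs^{-1}\|\mathbf Tz\|^2\|\mathbf Tz'\|^2,\\ E\{1_{\mathcal G}(N^\circ z)_i^4\mid\mathbf u,\mathbf e\}&\le Cs^{-2}\|\mathbf Tz\|^4.\end{aligned}\tag{S.10}$$
On $\mathcal G$, we have $\|\mathbf Tz\|\le C\sqrt s$ for each $z\in\{\mathbf u,\mathbf e,D\mathbf u\}$.

**Step 3: A system of two equations.** The vector $\psi^\theta=O(J+\theta I)^{-1}O^T\boldsymbol\varepsilon$ lies in $\operatorname{col}X$, and $\mathbf u-D\psi^\theta$ is orthogonal to $\operatorname{col}X$. By (S.7), there are scalars $\alpha$ and $\mu$ with $\psi^\theta-\alpha\mathbf u\in\operatorname{col}G$ and $\mathbf u-D\psi^\theta-\mu\mathbf e\perp\operatorname{col}G$. Thus
$$\psi^\theta=\alpha\mathbf u+N(\mathbf u-\alpha D\mathbf u-\mu\mathbf e).\tag{S.11}$$
The conditions $\mathbf e^T\psi^\theta=0$ and $\mathbf u^T(\mathbf u-D\psi^\theta)=0$ become
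$$\begin{aligned}\mathbf e^TN\mathbf u-\alpha\,\mathbf e^TND\mathbf u-\mu\,\mathbf e^TN\mathbf e&=0,\\ \mathbf u^T(I-DN)\mathbf u-\alpha\,\mathbf u^T(D-DND)\mathbf u+\mu\,\mathbf u^TDN\mathbf e&=0.\end{aligned}$$
Divide by $s$. The off-diagonal contributions to the coefficients vanish by (S.10). By (S.8) and (S.9), the diagonal entries of $N$, $DN$, and $D-DND$ equal $T_i$, $1-t_\theta T_i$, and $t_\theta(1-t_\theta T_i)$, up to a uniform $o_P(1)$. By Lemma 2(a), the coefficients converge to those of a system equivalent to
$$(1+\alpha t_\theta)E(ueT_\theta)=\mu E(e^2T_\theta),\qquad(1+\alpha t_\theta)E(u^2T_\theta)-\mu E(ueT_\theta)=\alpha\kappa\sigma^2 .$$

Put $\eta_\theta=\min_xE\{(\varepsilon-xe)^2T_\theta\}$. Eliminating $\mu$ gives $(1+\alpha t_\theta)\eta_\theta=\alpha\kappa\sigma^2$. As in Lemma 1, $t_\theta\eta_\theta<\kappa\sigma^2$, so the system is nonsingular. Hence $(\alpha,\mu)$ converges in probability to its solution $(\alpha_\theta,\mu_\theta)$. Substitution in (S.11) yields
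$$\frac{\mathbf u^T\psi^\theta}s\xrightarrow{P}\Phi(\theta)=\Big(\frac1{\eta_\theta}-\frac{t_\theta}{\kappa\sigma^2}\Big)^{-1}.\tag{S.12}$$
For $\theta=0$, we have $1+\alpha_0t=a$ and $\mu_0=a(\rho-1)$. Define
$$\bar\psi_i=a(\varepsilon_i-\rho e_i)T_i,\qquad\zeta=1_{\mathcal G}N^\circ(\mathbf u-\alpha_0D\mathbf u-\mu_0\mathbf e).$$
Then (S.9)–(S.11) give
$$\|\psi-\bar\psi-\zeta\|=o_P(\sqrt s),\qquad E\zeta_1^4\le C.\tag{S.13}$$

**Step 4: Proof of (S.5).** Take $\theta=0$. The matrices $N$ and $OJ^{-1}O^T$ each exceed the corresponding matrix for the space $\operatorname{col}G\cap\mathbf e^\perp$ by a positive semidefinite matrix of rank one. Both have bounded norm w.o.p., so their traces differ by $O_P(1)$. Since $\operatorname{tr}N/s\to ET=\kappa\nu$, the first limit follows. The second is (S.12), because $\Phi(0)=a\eta=\nu\kappa\sigma^2A_1$.

As a function of $\theta\ge0$, the left side of (S.12) has derivative $-\|\psi\|^2/s$ at zero. Its second derivative is bounded on $\mathcal E$, by (S.4). Difference quotients therefore show that $\|\psi\|^2/s\to-\Phi'(0)$.

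Implicit differentiation gives $(t_\theta+\theta)'=\omega$ at zero. Hence $\eta_\theta'=-\omega E\{(\varepsilon-\rho e)^2T^2\}$ at zero, and
$$-\Phi'(0)=\omega a^2E\{(\varepsilon-\rho e)^2T^2\}-(\omega-1)\frac{(a\eta)^2}{\kappa\sigma^2}.$$
This is the third limit, since $a(\varepsilon-\rho e)T=\kappa\nu\Psi$.

**Step 5: Proof of (S.6).** We have $1_{\mathcal E}\|\psi\|^2\le Cs$, $|\bar\psi_i|\le C(1+|\varepsilon_i|)$, and $E\zeta_i^4\le C$. Uniform integrability and exchangeability turn (S.13) into
$$E(1_{\mathcal E}\psi_1-\bar\psi_1-\zeta_1)^2\to0 .$$
On $\mathcal E$, $1/P_{11}=1/\kappa+o(1)$ uniformly. By Lemma 2(a), $E(\bar\psi_1\mid\varepsilon_1)\to\kappa\nu\varphi_\kappa(\varepsilon_1)$ in $L^2$. It remains to show that
$$\zeta^*=\zeta_1+\bar\psi_1-E(\bar\psi_1\mid\varepsilon_1)$$
satisfies $E(\zeta^*\mid\varepsilon_1,\|x_1\|)\to0$ in $L^2$. The variables $\zeta^*$ are uniformly square integrable, so convergence in $L^1$ suffices.

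Let $o_1^T$ be the first row of $O$. Then $\|x_1\|^2=o_1^THo_1=P_{11}\Xi$, where $\Xi\sim\chi_s^2$ is independent of $(O,\boldsymbol\varepsilon,G)$. Let $P'$ be the projection onto $\operatorname{col}G$. The variable $P_{11}'\Xi$ is independent of $(\mathbf u,\mathbf e)$, and is unchanged when $g_1$ changes sign. Therefore
$$E(\zeta^*\mid\varepsilon_1,P_{11}'\Xi)=0 .$$

By (S.7), $P-P'$ is a difference of two rank-one projections. Hence $\sum_i|P_{ii}-P_{ii}'|\le2$, and $P_{11}'/P_{11}=1+O_P(1/s)$. By Pinsker's inequality, the laws of $\Xi$ and $x\Xi$ are within $C\sqrt s\,|x-1|$ in total variation when $|x-1|\le1/2$. Thus, given $(O,\boldsymbol\varepsilon,G)$, the total variation distance $\Delta'$ between the laws of $P_{11}\Xi$ and $P_{11}'\Xi$ is $o_P(1)$. It follows that
$$\sup_{|k|\le1}\big|E\{\zeta^*k(\varepsilon_1,\|x_1\|^2)\}\big|\le2E(|\zeta^*|\Delta')\to0,$$
which is the required convergence in $L^1$. ∎

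We now turn to the refits, and drop the index $l$. Let $S$ and $\bar\beta$ be the sample covariance and mean of the $m$ fits, and put
$$c_n=\frac{v(m-d-2)}{(m-1)r\nu}.$$
For a large constant $C_1$, let $\mathcal F$ be the event that $s\in\mathcal S$, the fits are unique, $S$ is invertible, and $\|c_nS^{-1}\|+\|c_nS^{-1}\bar\beta\|\le C_1$. Define
$$Q=1_{\mathcal F}c_nS^{-1},\qquad Y=1_{\mathcal F}c_nS^{-1}\bar\beta .$$
Given $s$, rotational invariance in $\mathbb R^d$ shows that $EY=0$, and that $EQ$ and $E(YY^T)$ are multiples of $I$.

**Lemma 4.** *Uniformly over $s\in\mathcal S$, the event $\mathcal F$ holds w.o.p., and*
$$EQ=\{1+o(1)\}I,\qquad E\|Y\|^2\to\kappa\sigma^2B,\qquad sE\big\|E(Y\mid x_1,\varepsilon_1)-x_1\varphi_\kappa(\varepsilon_1)/r\big\|^2\to0 .$$

*Proof.* The unweighted fit is $\hat\beta=H^{-1/2}O^T\boldsymbol\varepsilon$. Let $\xi_k,\xi_k^\circ\in\mathbb R^s$ be the standardized weights of refit $k$ and their normal couplings. Put $\Delta_k=\sqrt v\operatorname{diag}(\xi_k)$. Since $O^T\mathbf e=0$,
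$$w_k:=v^{-1/2}J^{-1/2}H^{1/2}(\tilde\beta_k-\hat\beta)=J^{-1/2}(I+O^T\Delta_kO)^{-1}O^T\operatorname{diag}(\mathbf e)\xi_k .$$
On $\mathcal E$, the vectors $w_k^\circ=J^{-1/2}O^T\operatorname{diag}(\mathbf e)\xi_k^\circ$ are i.i.d. $N_d(0,I)$ given the data. Off $\mathcal E$, let them be fresh standard normal vectors. By (S.4) and Assumptions 2 and 3, w.o.p.,
$$\max_k\|w_k-w_k^\circ\|\le C\sqrt s\max_k\big(\|\xi_k-\xi_k^\circ\|_\infty+\sqrt v\,\|\xi_k\|_\infty^2\big)\le d^{-c_0/4}.\tag{S.14}$$
Here we used Markov's inequality with high moments, and $sq=O(d^{-c_0})$.

Let $\hat\Omega$ and $\Omega$ be $(m-d-2)/(m-1)$ times the inverse sample covariances of the $w_k$ and the $w_k^\circ$, respectively. Since $\gamma>1$, the eigenvalues of $\Omega$ lie in $[c,C]$ w.o.p. By (S.14), the two centered $d\times m$ data matrices differ by at most $\sqrt m\,d^{-c_0/4}$ in norm. Hence $\|\hat\Omega-\Omega\|\le Cd^{-c_0/4}$ w.o.p.

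Writing $\bar w$ for the mean of the $w_k$, we have
$$c_nS^{-1}=\frac{H^{1/2}J^{-1/2}\hat\Omega J^{-1/2}H^{1/2}}{r\nu},\qquad c_nS^{-1}\bar\beta=\frac{H^{1/2}J^{-1/2}\hat\Omega(J^{-1/2}O^T\boldsymbol\varepsilon+\sqrt v\,\bar w)}{r\nu}.$$
Since $\|H\|\le9s$ and $\|\bar w\|\le C\sqrt d$ w.o.p., the event $\mathcal F$ holds w.o.p.

Define $Q^\circ$ and $Y^\circ$ from these two expressions by replacing $\hat\Omega$ with $\Omega$, deleting $\sqrt v\,\bar w$, and multiplying by $1_{\mathcal E}$. They differ from $Q$ and $Y$ by $O(d^{-c_0/4})$ w.o.p. Their fourth moments are polynomially bounded, since $\|\Omega\|\le\operatorname{tr}\Omega$ and $\Omega_{jj}\sim(m-d-2)/\chi^2_{m-d}$. Thus
$$E\|Q-Q^\circ\|^2+E\|Y-Y^\circ\|^2\to0.$$
A centered symmetric statistic $R$ satisfies $sE\|E(R\mid x_1,\varepsilon_1)\|^2\le E\|R\|^2$. It therefore suffices to prove the three limits for $Q^\circ$ and $Y^\circ$.

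The variables $H$, $\Omega$, and $(O,\boldsymbol\varepsilon)$ are independent, with $EH=sI$ and $E\Omega=I$. Hence $E\operatorname{tr}Q^\circ/d\to1$ by (S.4) and (S.5). For a fixed symmetric matrix $\Gamma$, the inverse Wishart moment formula (von Rosen (1988)) reads
$$E(\Omega\Gamma\Omega)=\frac{(m-d-2)\{(m-d-2)\Gamma+(\operatorname{tr}\Gamma)I\}}{(m-d-1)(m-d-4)}.$$
Taking $\Gamma=J^{-1}$ and using (S.5) with bounded convergence gives
$$E\|Y^\circ\|^2=\frac{1+o(1)}{\nu^2}E\Big\{1_{\mathcal E}\Big(\frac{\|\psi\|^2}s+\frac{\operatorname{tr}J^{-1}}{m-d-2}\,\frac{\boldsymbol\varepsilon^T\psi}s\Big)\Big\}\to\kappa\sigma^2B .$$

Finally, rotational invariance shows that $E(Y^\circ\mid x_1,\varepsilon_1)$ is $x_1$ times a function of $(\|x_1\|,\varepsilon_1)$. Since $x_1=H^{1/2}o_1$,
$$x_1^TE(Y^\circ\mid X,\boldsymbol\varepsilon)=1_{\mathcal E}\,o_1^THJ^{-1}O^T\boldsymbol\varepsilon/(r\nu).$$
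The law of $H$ is invariant under rotations fixing $o_1$, so $E(Ho_1\mid O,\boldsymbol\varepsilon,\|x_1\|)=o_1\|x_1\|^2/P_{11}$. Therefore
$$E(Y^\circ\mid x_1,\varepsilon_1)=\frac{x_1}{r\nu}E\big(1_{\mathcal E}\psi_1/P_{11}\,\big|\,\varepsilon_1,\|x_1\|\big).$$
The last limit follows from (S.6), because $\|x_1\|^2\le2d$ w.o.p. and the difference in (S.6) is at most $C\sqrt s$ in modulus. ∎

### S3. Proof of Theorem 1

Let $E^*$ denote expectation given the full data, and $E_s$ expectation given the subsample size. Let $R$ be a symmetric statistic of one subsample and its weights. Suppose $R$ vanishes for $s\notin\mathcal S$ and $E_sR=0$. Its mean given $s$ and the data is a U-statistic of order $s$. The decomposition of Hoeffding (1948), the bound $\binom sj/\binom nj\le(s/n)^j$, and Jensen's inequality give
$$E\|E^*R\|^2\le\max_{s\in\mathcal S}\Big\{\frac{s^2}nE_s\|E_s(R\mid x_1,\varepsilon_1)\|^2+\frac{s^2}{n^2}E_s\|R\|^2\Big\}\le\frac{4r}n\max_{s\in\mathcal S}E_s\|R\|^2.\tag{S.15}$$
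For matrices, this holds with the Frobenius norm.

The event $\mathcal F$ holds for all $M$ subsamples w.o.p. In that case $\tilde\beta=\bar Q^{-1}\bar Y$, where bars denote averages over $l$.

**The denominator.** The statistic $Q-E_sQ$ has Frobenius norm at most $C\sqrt d$. By (S.15) and conditional independence, its average over the subsamples has mean squared Frobenius norm $O\{d(r/n+1/M)\}=O(d^2/n)$. Lemma 4 then gives
$$\|\bar Q-I\|=o_P(1).\tag{S.16}$$

**The conditional mean.** Apply (S.15) to $R=Y-1_{\{s\in\mathcal S\}}r^{-1}\sum_iU_ix_i\varphi_\kappa(\varepsilon_i)$. Lemma 4 gives $E\|E^*R\|^2=o(d/n)$, so
$$\Big\|E^*Y-\frac1n\sum_{i=1}^nx_i\varphi_\kappa(\varepsilon_i)\Big\|=o_P\big(\sqrt{d/n}\big).\tag{S.17}$$
Given the errors, the average in (S.17) is normal with covariance $n^{-2}\sum_i\varphi_\kappa^2(\varepsilon_i)I$. Hence $n\|E^*Y\|^2/d\to\sigma^2A$ in probability.

**The Monte Carlo error.** Let $\Gamma^*$ be the covariance of $Y$ given the data. Applying (S.15) to $\|Y\|^2-E_s\|Y\|^2$ gives $\operatorname{tr}\Gamma^*\to\kappa\sigma^2B$ in probability.

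Two subsamples intersect with probability at most $r^2/n$. Given two disjoint index sets, $Y_1$ and $Y_2$ are independent, bounded, and isotropic. Therefore
$$E\|\Gamma^*\|_F^2\le E\|E^*(YY^T)\|_F^2=E(Y_1^TY_2)^2=O(r^2/n+1/d)\to0 .$$
Given the data, $M\|\bar Y-E^*Y\|^2$ has mean $\operatorname{tr}\Gamma^*$ and variance at most $C/M+2\|\Gamma^*\|_F^2$. Thus $n\|\bar Y-E^*Y\|^2/d\to\sigma^2B/\lambda$ in probability.

The cross term $(\bar Y-E^*Y)^TE^*Y$ has conditional mean zero and conditional variance at most $\|\Gamma^*\|\,\|E^*Y\|^2/M=o_P(d^2/n^2)$. Together with (S.16) and (S.17), this proves (3.4) and (3.5).

For the partition in Remark 3, the pairs $(Q_l,Y_l)$ are i.i.d. The same variance bounds, without conditioning, give (S.16) and $M\|\bar Y\|^2\to\kappa\sigma^2B$. ∎

### S4. Proof of Theorem 2

We may take $\Sigma=I$ and $\bar I<\infty$. Multiply each pair $(x_i,y_i)$ by an independent random sign. This leaves every loss function unchanged and produces the regression model with error law $\bar F$. Hence $b_n$ has the same law under $F$ and $\bar F$.

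Fix $L>0$. Give the coordinates of $\beta_0$ independent cosine-squared priors on $[-L/\sqrt n,L/\sqrt n]$, each with Fisher information $\pi^2n/L^2$. Projecting $b_n$ onto the resulting cube does not increase its loss, and bounds the loss by $4L^2/\sigma^2$. The Bayes risk of the projected estimator is therefore at most $h'+o(1)$.

The van Trees inequality bounds the Bayes mean squared error below by the reciprocal of the sum of the data and prior informations (Gill and Levit (1995)). Apply it to each coordinate, given the others. The data information is $n\bar I$, so the Bayes risk is at least $\{\sigma^2(\bar I+\pi^2/L^2)\}^{-1}$. Let $n\to\infty$ and then $L\to\infty$. ∎

### S5. Proof of Theorem 3

**Lemma 5.** *Let $L$ be bounded and analytic on $\{\operatorname{Im}z>1\}$, and not identically zero. There are $w_j\to\infty$ such that*
$$|L(iw_j)|\ge\exp(-Cw_j\log w_j),\qquad\sup_{|z-iw_j|\le1}|L'(z)/L(z)|=o(w_j).$$

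*Proof.* After translation and scaling, suppose $|L|\le1$ on the upper half-plane. Its zeros $z_k$ satisfy
$$\sum_k\frac{\operatorname{Im}z_k}{1+|z_k|^2}<\infty,$$
and $L$ is their Blaschke product times a zero-free function $L_0$ with $|L_0|\le1$ (Garnett (2007), Chapter II).

By convergence of this series, the disc $\mathcal D=\{|z-2iR|\le R\}$ contains $o(R)$ zeros as $R\to\infty$. We can therefore choose $w\in[7R/4,9R/4]$ with $iw$ at distance at least two from every zero. Let $|z-iw|\le1$. For the Blaschke factor of $z_k$, the modulus of the logarithmic derivative and the negative log modulus are, respectively,
$$\frac{2\operatorname{Im}z_k}{|z-z_k|\,|z-\bar z_k|}\qquad\text{and}\qquad\frac12\log\Big(1+\frac{4\operatorname{Im}z\,\operatorname{Im}z_k}{|z-z_k|^2}\Big).$$
For $z_k\in\mathcal D$, these are at most $2$ and $C\log R$. For the other zeros, $|z-\bar z_k|\ge|z-z_k|\ge c(R+|z_k|)$, so their sums are $O(1)$ and $O(R)$.

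Finally, $-\log|L_0|$ is nonnegative and harmonic. By Harnack's inequality, its value at $z$ is $O(R)$ and its gradient is $O(1)$. ∎

*Proof of Theorem 3.* **The limit for fixed $K$.** Take $\Sigma=I$ and $\beta_0=0$, and put $\Gamma_{jk}=E\{\varphi_{\kappa_j}(\varepsilon)\varphi_{\kappa_k}(\varepsilon)\}$. Apply (3.5) to each run. Given the errors, the $2K$ leading terms are jointly normal, with $d$ i.i.d. coordinates, and the two halves are independent.

Consequently, $n/d$ times the Gram matrix of the vectors $(b_j+b_j')/2$ converges in probability to $\Gamma$. The same holds for the vectors $(b_j-b_j')/2$. By (S.16), $\hat Q$ is a positive multiple of $I+o_P(1)$. Thus both the normalized selection criterion and the loss converge to $c^T\Gamma c/\sigma^2$, uniformly on the compact set $\mathcal C_K$. This gives the limit $h_K$.

The sequence $h_K$ is nonincreasing, and $h_K\ge1/(\sigma^2\bar I)$ by Theorem 2. Put $c_*=\sigma^2\lim_Kh_K$. It remains to show that $c_*>0$ implies $\bar I\le1/c_*$.

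**A dual function.** Replacing $F$ by $\bar F$ changes neither $\varphi_\kappa$ nor $\Gamma$, so assume $F=\bar F$. Every finite linear combination satisfies
$$c_*\Big(\sum_jc_j\Big)^2\le E\Big\{\sum_jc_j\varphi_{\kappa_j}(\varepsilon)\Big\}^2 .$$
By the Riesz representation theorem, there is an odd $\ell\in L^2(F)$ with $E\ell^2\le1/c_*$ and $E(\ell\varphi_{\kappa_j})=1$ for all $j$. The function $\varphi_\kappa$ is continuous in $\kappa$, and bounded locally uniformly in $\kappa$. Hence $E(\ell\varphi_\kappa)=1$ for all $\kappa\in(0,\bar\kappa)$.

For bounded smooth $k$ with bounded derivative, put
$$\Lambda(k)=E\{k'(\varepsilon)-\ell(\varepsilon)k(\varepsilon)\}.$$
This functional vanishes on even functions. By Lemma 1, it also vanishes on $\varphi_\kappa$ for $\kappa<\bar\kappa$. Define
$$L(z)=\Lambda\{(\,\cdot-z)^{-1}\},$$
which is bounded and analytic on $\{\operatorname{Im}z>1\}$.

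**The function $L$ vanishes.** Put $w=\sqrt t/(1-\kappa)$, $\varsigma'=\varsigma/(1-\kappa)$, and $z=iw+\varsigma'Z$. Then $e-i\sqrt t=(1-\kappa)(\varepsilon-z)$, and
$$f(e)=\frac{\iota}{1-\kappa}\operatorname{Re}\frac1{\varepsilon-z}+\frac{\kappa}{\sqrt t(1-\kappa)^2}\operatorname{Im}\frac1{(\varepsilon-z)^2}.$$
After averaging over $Z$, the functions $\operatorname{Im}(\varepsilon-z)^{-1}$ and $\operatorname{Re}(\varepsilon-z)^{-2}$ are even in $\varepsilon$. Thus $EL(z)$ is real and $EL'(z)$ is purely imaginary. The identity $\Lambda(\varphi_\kappa)=0$, together with (3.2) and (S.2), now gives
$$|EL(iw+\varsigma'Z)|\le\frac Cw|EL'(iw+\varsigma'Z)|,\qquad\varsigma'\le\frac Cw,\tag{S.18}$$
for all small $\kappa$. Since $w$ is continuous in $\kappa$ and diverges as $\kappa\to0$, it takes every sufficiently large value.

Suppose $L\not\equiv0$, and take $w=w_j$ from Lemma 5. On $\{|\varsigma'Z|\le1\}$, integrating $L'/L$ gives $|\log\{L(z)/L(iw)\}|\le o(1)|Z|$. On this event we also have $|L'(z)|\le o(w)|L(z)|$. The complementary event has probability at most $2\exp(-cw^2)=o(|L(iw)|)$, and $L$ and $L'$ are bounded there. Hence
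$$EL(z)=\{1+o(1)\}L(iw),\qquad|EL'(z)|=o(w)|L(iw)|.$$
This contradicts (S.18), so $L\equiv0$.

**Conclusion.** Let $k_x(\varepsilon)=\exp(-ix\varepsilon)$. For $w>1$,
$$0=L(iw)=i\int_0^\infty\exp(-wx)\Lambda(k_x)\,dx .$$
Uniqueness of the Laplace transform and complex conjugation give $\Lambda(k_x)=0$ for every real $x$. Thus the distributional derivative of the measure $F$ is the finite measure $-\ell F$. It follows that $F$ has a density $p$, and then that $p$ is absolutely continuous with $p'=-\ell p$. Therefore $\bar I=E\ell^2\le1/c_*$. ∎
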